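# Gridge approximation versus free ridge approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gridge approximation, or projection pursuit, builds a sum of planar waves greedily. We compare it, for each individual target in $\mathcal L^2$ of the unit ball of $\mathbb R^d$, $d\ge2$, with the best approximation by $N$ waves having arbitrary directions and profiles.

For a polynomial target of degree $M$, a number of steps of order $N^d$, times a power of $\log M$, brings the greedy error within any fixed fraction of the norm of the target from the best error. For a general target, the error of polynomial approximation is added. The exponent $d$ cannot be lowered.

It follows that a target with some positive smoothness and best errors $O(N^{-s})$, $0<s\le d/6$, has greedy errors $O(k^{-s/d})$ up to logarithms, and this exponent is sharp. For a bounded weight supported in a smaller concentric ball, the same hypotheses on the unit ball give $O(k^{-s})$ up to logarithms when $s\le1/6$.

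The main tool is an inverse theorem for the Radon compass. It holds without any separation of the directions or bound on the individual waves.

## 0.1 Free ridge and gridge approximation. Lebesgue-type inequality

Fix $d\ge2$. The unit ball $\mathcal B$ and the unit sphere $\mathcal S$ of $\mathbb R^d$ carry their normalized Lebesgue measures, and $\|\cdot\|$ is the $\mathcal L^2$ norm on either of them. Functions on $\mathcal B$ are real unless stated otherwise. Let $\mathcal P^{d,M}$ be the space of polynomials of degree at most $M$. Let $\mathcal R^N$ be the set of sums of $N$ square-integrable planar waves $W(\mathbf x\cdot\theta)$, $\theta\in\mathcal S$. Put

$$E_M[f]=\min_{P\in\mathcal P^{d,M}}\|f-P\|,\qquad \sigma_N[f]=\inf_{g\in\mathcal R^N}\|f-g\|.$$

The *Radon compass* $\mathcal C[f,\theta]$ of Maiorov, Oskolkov and Temlyakov [10] is the squared norm of the orthogonal projection of $f$ onto the waves of direction $\theta$. We write

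$$\|f\|_*^2=\max_{\theta\in\mathcal S}\mathcal C[f,\theta]=\|f\|^2-\sigma_1[f]^2 .$$

The *gridge process* [6], [10] starts from $f_0=f$. It chooses a maximizer $\theta_k$ of $\mathcal C[f_k,\cdot]$, and obtains $f_{k+1}$ by subtracting from $f_k$ its projection $W_k$ onto the waves of direction $\theta_k$. The error is $\mathcal R^{\rm gr}_k[f]=\|f_k\|$. All our statements hold for every choice of maximizers. The constants $c,C,\kappa$ are positive and depend only on $d$, unless otherwise indicated.

The main result is the following.

**Theorem 1.** *For all $f\in\mathcal L^2(\mathcal B)$, $N,k\ge1$ and $M\ge2$,*

$$\mathcal R_k^{\rm gr}[f]\le\sigma_N[f]+E_M[f]+C\|f\|\left(\frac{N^d\log^\kappa M}{k}\right)^{1/6}.\tag{1}$$

*If, for some $s>0$ and some $r>0$, however small,*

$$\sigma_N[f]=O(N^{-s}),\qquad E_M[f]=O(M^{-r}),\tag{2}$$

*then $\mathcal R^{\rm gr}_k[f]=O\big(k^{-\min(s/d,\,1/6)}\log^{\kappa'}k\big)$, where $\kappa'=\kappa'(d,s)$.*

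Let us place this among earlier results.

It was proved in [10] that $E_M[f]=O(M^{-r})$ implies $\mathcal R^{\rm gr}_k[f]=O(k^{-r/(d-1)})$. This is the optimal order for the whole class [9]. However, the proof replaces the maximum of the compass by its mean, so it cannot detect that a particular target is well approximated by a few waves. The same paper recalls the ideal case of Schmidt's bilinear dictionary, for which greedy and best approximation coincide for every target. Theorem 1 measures how far the ridge dictionary is from that ideal.

The general theory of greedy algorithms does not give such a comparison. Its standard Lebesgue-type inequalities assume incoherence or a related stability property of the dictionary [17]. Its estimates for arbitrary dictionaries [1], [4], [7], [8] involve the sum of the norms of the terms of an approximant. For $g\in\mathcal R^N$ that sum can be arbitrarily large compared with $\|g\|$, because directions may collapse while the waves cancel. Oskolkov [13] showed, for harmonic functions in the disc, that collapse really does improve the order of approximation.

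The next theorem bounds what collapse can achieve.

**Theorem 2.** *Let $M\ge2$, $g\in\mathcal R^N\cap\mathcal P^{d,M}$ and $h\in\mathcal L^2(\mathcal B)$. Then*

$$\langle h,g\rangle^2\le CN^d\log^\kappa M\ \|g\|^2\,\|h\|_*^2 .\tag{3}$$

*If $h$ vanishes outside $\rho\mathcal B$, where $0<\rho<1$, then $CN^d\log^\kappa M$ can be replaced by $C_\rho N\log M$.*

Thus, for $f\in\mathcal P^{d,M}$, the gain from $N$ waves is controlled by the gain from one:

$$\|f\|^2-\sigma_N[f]^2\le CN^d\log^\kappa M\,\big(\|f\|^2-\sigma_1[f]^2\big).$$

By duality, (3) also says that $g$ lies in the closed convex hull of the waves of norm at most $(CN^d\log^\kappa M)^{1/2}\|g\|$. The nearest results known to us are inequalities for univariate exponential sums with unseparated frequencies [2], [5], [18], which concern the size and growth of such sums.

The exponent $d$ is exact, and the smoothness assumption in (2) cannot be dropped.

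**Theorem 3.** *(a) Let $\phi_n$, $n\ge2$, be the function $\operatorname{Re}(x_1+\mathrm ix_2)^n$ normalized in $\mathcal L^2(\mathcal B)$. Then*

$$\sigma_N[\phi_n]\le Cn^{d/4}e^{-2N/\sqrt n},\qquad\|\phi_n\|_*^2\le Cn^{-d/2},\qquad \mathcal R_k^{\rm gr}[\phi_n]\ge\tfrac12\quad(k\le cn^{d/2}).$$

*Hence $N^d$ cannot be replaced by a smaller power of $N$ in (1) or (3), whatever $\kappa$ is.*

*(b) For every $s>0$ there is an $f$ satisfying (2) with $r=s/2$ and $\mathcal R_k^{\rm gr}[f]\ge c_sk^{-s/d}\log^{-s}(k+1)$ for all $k\ge1$.*

*(c) For every positive sequence $\epsilon_k\to0$ there is an $f$ with $\sigma_2[f]=0$ and $\mathcal R^{\rm gr}_k[f]\ge\epsilon_k$ for all $k\ge1$.*

The loss of the factor $d$ in the exponent is caused by the boundary of the ball. It disappears in the interior, for an arbitrary bounded weight.

**Theorem 4.** *Let $0\le\omega\le1$ be a measurable weight vanishing outside $\rho\mathcal B$, $0<\rho<1$. Apply the gridge process of the space $\mathcal L^2_\omega$ to $f\in\mathcal L^2(\mathcal B)$. Then, with $\sigma_N$, $E_M$ and $\|f\|$ still taken in $\mathcal L^2(\mathcal B)$,*

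$$\|f_k\|_\omega\le\sigma_N[f]+E_M[f]+C_\rho\|f\|\left(\frac{N\log M}{k}\right)^{1/6}.$$

*Under (2), $\|f_k\|_\omega=O\big(k^{-\min(s,\,1/6)}\log^{\kappa'}k\big)$.*

The paper is arranged as follows. Section 0.2 reduces Theorem 2 to an inequality for functionals supported on $N$ points of the sphere. Section 0.3 constructs polynomials vanishing at these points. Section 0.4 estimates a functional that stays bounded slightly above a given degree and is negligible well below it. Section 0.5 splits an arbitrary functional into logarithmically many such pieces. Section 0.6 deduces Theorems 1 and 4 and proves Theorem 3.

## 0.2 Chebyshev momenta. Nodal functionals

Let $\Pi_n$ be the space of complex spherical polynomials of degree at most $n$, and let $\mathcal T_n$ be its subspace of parity $(-1)^n$. Denote by $Z_n(\theta\cdot\varphi)$ the reproducing kernel of the spherical harmonics of degree $n$. The reproducing kernels of $\Pi_n$ and $\mathcal T_n$ are then

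$$D_n=Z_0+\dots+Z_n,\qquad K_n=Z_n+Z_{n-2}+\dots=C_n^{d/2},$$

where $C_n^\gamma$ is the Gegenbauer polynomial. Put $\lambda_n=K_n(1)\asymp(n+1)^{d-1}$. For a univariate polynomial $\Phi$ we write $\Phi=\sum\hat\Phi_jZ_j$ and $\Phi_\varphi(\theta)=\Phi(\theta\cdot\varphi)$. We shall use the classical bound [16, §7.33]

$$|C^\gamma_n(\cos\vartheta)|\le C_\gamma\, n^{\gamma-1}(\sin\vartheta)^{-\gamma},\qquad\gamma>0,\ n\ge1.\tag{4}$$

We need the following facts from [10, §0.3] and [15]. Let $u_n$ be the multiple of $C_n^{d/2}$ for which $\|u_n(\mathbf x\cdot\theta)\|=1$. The functions $u_n(\mathbf x\cdot\theta)$, $n\ge0$, form an orthonormal basis of the waves of direction $\theta$. The $n$-th one belongs to $\mathcal V_n=\mathcal P^{d,n}\ominus\mathcal P^{d,n-1}$, and

$$\langle u_n(\mathbf x\cdot\theta),u_n(\mathbf x\cdot\varphi)\rangle=K_n(\theta\cdot\varphi)/\lambda_n.\tag{5}$$

The momenta $a_n[h](\theta)=\langle h,u_n(\mathbf x\cdot\theta)\rangle$ belong to $\mathcal T_n$ and satisfy

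$$\mathcal C[h,\theta]=\sum_n|a_n[h](\theta)|^2,\qquad\|h\|^2=\sum_n\lambda_n\|a_n[h]\|^2.\tag{6}$$

In particular, the orthogonal projection $P_M$ onto $\mathcal P^{d,M}$ maps $\mathcal R^N$ into itself.

Fix a set $\Theta\subset\mathcal S$ of $N$ nodes. A functional is *nodal* if it is a linear combination of evaluations at these nodes. For tuples indexed by $M\le n<2M$, put

$$|\mathbf a|_\infty^2=\max_\theta\sum_n|a_n(\theta)|^2,\qquad|\boldsymbol\ell|^2=\sum_n\|\ell_n\|^2,$$

where $\|\ell_n\|$ is the norm of $\ell_n$ on $\Pi_n\subset\mathcal L^2(\mathcal S)$. Let $L=\log M$. The notation $X\lessapprox Y$ means $X\le CL^CY$.

**Theorem 5.** *Let $M\ge2$. If the functionals $\ell_n$ are nodal and $a_n\in\mathcal T_n$, then*

$$\sum_{M\le n<2M}|\ell_n(a_n)|\lessapprox N^{d/2}M^{-(d-1)/2}\,|\boldsymbol\ell|\,|\mathbf a|_\infty.\tag{7}$$

This implies (3). Write $g=\sum_{j=1}^N\sum_{n\le M}c_{j,n}u_n(\mathbf x\cdot\theta_j)$ and set

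$$\ell_n(v)=\tfrac12\sum_jc_{j,n}\big(v(\theta_j)+(-1)^nv(-\theta_j)\big).$$

These functionals have a common set of at most $2N$ nodes. By (5),

$$\langle h,g\rangle=\sum_{n\le M}\ell_n(a_n[h]),\qquad\|g\|^2=\sum_{n\le M}\|\ell_n\|^2/\lambda_n.\tag{8}$$

Apply (7) to each dyadic block of indices, use (6), and sum by the Cauchy inequality. The terms $n=0,1$ are trivial.

Momenta of low degree are easy to treat. With $T_k,U_k$ denoting the Chebyshev polynomials, put

$$p_k=(U_{k-1}/k)^{2d}.$$

This is an even polynomial of degree $2d(k-1)$, and

$$p_k(1)=1,\qquad0\le p_k(\cos\vartheta)\le\min\big(1,(k\sin\vartheta)^{-2d}\big),\qquad p_{2k}=p_kT_k^{2d}.\tag{9}$$

Let $Q_I$ be the orthogonal projection onto the span of the functions $(D_I)_\theta$, $\theta\in\Theta$. Its rank is at most $N$, and

$$Q_Iv=v\ \text{ on }\Theta\qquad\text{for every }v\in\Pi_I.\tag{10}$$

By (9), spherical convolution with $p_k$ has norm at most $Ck^{1-d}$. Taking the Hilbert–Schmidt norm of its product with $Q_I$ gives

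$$\int_{\mathcal S}\|Q_I(p_k)_\varphi\|^2\,d\varphi\le CNk^{2-2d}.\tag{11}$$

**Lemma 1.** *Let $0<\rho<1$. If the $\ell_n$ are nodal and $a_n\in\Pi_{\lfloor\rho n\rfloor}$, then the left side of (7) is at most $C_\rho N^{1/2}M^{-(d-1)/2}|\boldsymbol\ell||\mathbf a|_\infty$.*

*Proof.* Take $k=\lceil(1-\rho)M/(4d)\rceil$ and $I=2d(k-1)$. Then $a_n(p_k)_\theta\in\Pi_{n-I}$, so the kernel $p_kD_{n-I}$ reproduces $a_n$. Let $g_n\in\Pi_n$ represent $\ell_n$. By (10),

$$|\ell_n(a_n)|=\Big|\int a_n(\varphi)\,\ell_n\big(Q_I(p_k)_\varphi\cdot(D_{n-I})_\varphi\big)d\varphi\Big|\le\int|a_n(\varphi)|\,\|Q_I(p_k)_\varphi\|\,\|g_n(D_{n-I})_\varphi\|\,d\varphi.$$

Also $\int\|g_n(D_{n-I})_\varphi\|^2d\varphi=D_{n-I}(1)\|\ell_n\|^2\le CM^{d-1}\|\ell_n\|^2$. Sum over $n$ and use the Cauchy inequality and (11). ∎

*Proof of the second assertion of Theorem 2.* Let $\mathcal E_R$ be the closed Bernstein ellipse with foci $\pm1$ and parameter $R$. There is $1<R<2$ with $\rho\mathcal E_2\subset\mathcal E_R$. Hence $|u_n(\rho t)|\le C(n+1)^dR^n$ on $\mathcal E_2$. Choose $\rho'<1$ with $2^{\rho'}>R$. Truncating the Chebyshev series of $u_n(\rho t)$ gives polynomials $v_n$ of degree at most $\rho'n$ with

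$$|u_n-v_n|\le C_\rho e^{-c_\rho n}\quad\text{on }[-\rho,\rho].$$

Put $a'_n(\theta)=\langle h,v_n(\mathbf x\cdot\theta)\rangle$. The difference $a_n[h](\theta)-a_n'(\theta)$ is the inner product of $h$ with the wave of profile $(u_n-v_n)\mathbf 1_{[-\rho,\rho]}$. Its modulus is therefore at most $C_\rho e^{-c_\rho n}\|h\|_*$. These differences contribute at most $C_\rho\|g\|\|h\|_*$ to (8). Lemma 1 applies to the $a'_n$ on each of the $O(\log M)$ dyadic blocks, and the Cauchy inequality finishes the proof. ∎

We return to Theorem 5. The left side of (7) never exceeds $|\boldsymbol\ell||\mathbf a|_\infty$. We may therefore assume, until the end of Section 0.5, that

$$M\text{ is sufficiently large in terms of }d,\qquad N^d\le M^{d-1}.\tag{12}$$

An ordered pair of distinct coordinates defines a complex coordinate $z=\theta^{(a)}+\mathrm i\theta^{(b)}$. A function has *frequency* $j$ if the rotation $z\mapsto e^{\mathrm i\alpha}z$ multiplies it by $e^{\mathrm ij\alpha}$. Let $\Pi_n^q$ be the span of the elements of $\Pi_n$ with frequency at least $q$. It is spanned by the monomials $z^\alpha\bar z^\beta m'$ of degree at most $n$ with $\alpha-\beta\ge q$, where $m'$ is a monomial in the remaining coordinates.

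**Lemma 2.** *There is $\epsilon=\epsilon(d)\in(0,1/2]$ such that, with $q=\lfloor\epsilon M\rfloor$, every tuple $\mathbf a$ with $a_n\in\mathcal T_n$ is a sum of $1+d(d-1)$ such tuples, each of norm $\lessapprox|\mathbf a|_\infty$. The components of the first have degree at most $M/2$. The components of each other tuple lie in the spaces $\Pi_n^q$ for one ordered pair of coordinates.*

*Proof.* Let $\Omega$ run over the self-adjoint generators of rotations in the coordinate planes. Then $\sum\Omega^2=l(l+d-2)$ on harmonics of degree $l$. Choose a smooth $\eta$ equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. Let $J$ and $G$ be the zonal multipliers

$$\eta(l/M)\qquad\text{and}\qquad\frac{\eta(l/(8M))-\eta(l/M)}{l(l+d-2)},$$

the second being zero at $l=0$.

The kernels $\sum_l\xi(l/M)Z_l$ are bounded in $\mathcal L^1$ when $\xi$ ranges over a bounded set of smooth functions supported in $[0,4]$ and constant on $[0,1/4]$; see [3, §2.6]. Hence $\|J\|\le C$ and $\|G\|\le CM^{-2}$ with respect to $|\cdot|_\infty$. On our tuples, $\mathrm{Id}=J+\sum\Omega^2G$.

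Let $V_\Omega$ be the de la Vallée Poussin mean of rotations that preserves frequencies $|j|\le q$ and removes those with $|j|\ge2q$. By Bernstein's inequality, $T=\sum\Omega^2V_\Omega G$ has norm at most $Cq^2/M^2$. This is at most $1/2$ if $\epsilon$ is small. With $\mathbf a'=(\mathrm{Id}-T)^{-1}\mathbf a$, we obtain

$$\mathbf a=J\mathbf a'+\sum_\Omega(\mathrm{Id}-V_\Omega)\Omega^2G\mathbf a'.$$

Every term has norm at most $C|\mathbf a|_\infty$. Split each term of the sum into its positive and negative frequencies. This costs a Lebesgue constant $O(L)$. Reversing the order of the two coordinates changes the sign of the frequency. ∎

Lemma 1 handles the first tuple. It remains to prove (7) for one fixed coordinate $z$ and a tuple

$$b_n\in\mathcal T_n\cap\Pi^q_n,\qquad|\mathbf b|_\infty\le1.\tag{13}$$

Put $w=\bar z/z$. Multiplication by $w$ is an isometry, and the description by monomials shows that

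$$w^j\,\Pi_n^{q/4}\subset\Pi_n^1,\qquad0\le j\le q/10.\tag{14}$$

Polynomials of positive frequency vanish where $z=0$. Nodes with $z=0$ can therefore be ignored whenever $w$ is evaluated.

## 0.3 Polynomials with prescribed zeros. Shifts of the degree

Put $\varepsilon=M^{-2d}$. Let $\mathbb T$ be the unit circle with normalized measure, and let $\omega_1,\dots,\omega_N\in\mathbb T$.

For a real trigonometric polynomial $U$, let $U^+$ be the algebraic polynomial with real part $U$ on $\mathbb T$ and real value at $0$. Then

$$\|U^+\|_\infty\le C\log(2+\deg U)\|U\|_\infty .$$

We also use that, for $|x|\le X$, the Taylor polynomial of $e^x$ of order $C(X+L)$ has relative error at most $M^{-3d}$.

The next lemma is in the spirit of Halász's polynomials with a prescribed zero. The one after it uses the familiar device of cutting off by an outer function.

**Lemma 3.** *Let $1\le A\le M$, $|\zeta|\le1-M^{-2}$ and $S(\zeta)=\sum_j|\zeta-\omega_j|^{-1}$. There is a polynomial $m$, vanishing at all $\omega_j$ and real at $\zeta$, such that*

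$$|m|\le1\text{ on }\mathbb T,\qquad\deg m\lessapprox AS(\zeta),\qquad m(\zeta)\ge1-\frac{(1-|\zeta|)S(\zeta)}A-\varepsilon.$$

*Proof.* Put $d_j=|\zeta-\omega_j|$, $r_j=\lceil8A/d_j\rceil$ and $J=\lceil CL\rceil$ with $C$ large. Define

$$\Delta_j(w)=\frac1{r_j}\sum_{i<r_j}(w\bar\omega_j)^i,\qquad m_j=(1-\Delta_j^{2J})\exp\big(-(|\Delta_j|^{2J})^+\big).$$

Then $m_j(\omega_j)=0$. Also $|m_j|\le1$ on $\mathbb T$, because $(1+x)e^{-x}\le1$.

In the closed disc, $|\Delta_j(w)|\le\min(1,2/(r_j|w-\omega_j|))$. Hence $|\Delta_j|\le1/2$ at $\zeta$ and wherever $|w-\omega_j|\ge d_j/2$. On the rest of $\mathbb T$, the Poisson kernel of $\zeta$ is at most $8(1-|\zeta|)/d_j^2$. Since $\int_{\mathbb T}|\Delta_j|^2=1/r_j$, it follows that

$$|m_j(\zeta)|\ge1-2\cdot4^{-J}-\frac{1-|\zeta|}{Ad_j}.$$

The argument of each exponential has modulus at most $CL$. Replace each exponential by its Taylor polynomial of order $CL$, and multiply the $N$ factors. Divide by $(1+M^{-3d})^N$, and multiply by a unimodular constant to make the value at $\zeta$ positive. The resulting polynomial has degree at most $CL^2\sum r_j$ and the required properties. ∎

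*This already proves Theorem 5 for $d=2$.* Apply Lemma 3 to the points $w(\theta)$, $\theta\in\Theta$, with $\zeta=0$ and $A=M/(NL^C)$. Choose $C$ so that $\deg m\le q/10$. Then

$$\int_{\mathbb T}|1-m|^2\le2(1-m(0))\lessapprox N^2/M.$$

By (14), $(1-m(w))b_n$ lies in $\Pi_n$, and it agrees with $b_n$ on $\Theta$. Therefore $\sum|\ell_n(b_n)|\le|\boldsymbol\ell|\,\|1-m\|_{\mathcal L^2(\mathbb T)}$, which gives (7).

From here to the end of Section 0.5, let $d\ge3$.

**Lemma 4.** *Let $1\le A\le2N$. There are a polynomial $\nu$ and a Laurent polynomial $P$ such that*

$$\nu(0)=1,\qquad P(\omega_j)=0,\qquad|\nu|\le C\ \text{ and }\ |P-\nu|\le\varepsilon\ \text{ on }\mathbb T.$$

*All their exponents lie in $[-L^{\kappa_1}N/A,\ L^{\kappa_1}NA]$, where $\kappa_1=\kappa_1(d)$. If $A\ge N$, one can take $P=\nu$.*

*Proof.* If $A\ge N$, use Lemma 3 with $\zeta=0$ and $4A$ in place of $A$, and put $P=\nu=m/m(0)$.

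Let $A<N$ and $R=\lceil NL^3/A\rceil$. For $\xi\in\mathbb T$ put $\zeta_\xi=(1-1/R)\xi$. Since $\int S(\zeta_\xi)\,d\xi\le CNL$, we have $S(\zeta_\xi)\le NL^2$ outside a set of measure $C/L$. On that set put $m_\xi=0$. Elsewhere let $m_\xi$ be the polynomial of Lemma 3 for $\zeta_\xi$; its construction is measurable in $\xi$. Then

$$\deg m_\xi\lessapprox NA,\qquad\int_{\mathbb T}\big(1-m_\xi(\zeta_\xi)\big)d\xi\le C/L.$$

With $F_R$ the Fejér kernel of order $R$, define the Laurent polynomial

$$X(w)=\int_{\mathbb T}F_R(w\bar\xi)\big(1-m_\xi(w)\big)\,d\xi.$$

It satisfies $X(\omega_j)=1$ and $|X|\le2$, and it has no exponents below $-R$. The kernel $F_R$ is at most a constant times the Poisson kernel of radius $1-1/R$. Also $|1-m_\xi|^2\le2\operatorname{Re}(1-m_\xi)$. Jensen's inequality therefore gives

$$\int_{\mathbb T}|X|^2\le C\int_{\mathbb T}\big(1-m_\xi(\zeta_\xi)\big)d\xi\le C/L.$$

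Let $J=\lceil CL\rceil$ and $\Gamma=(|X|^2)^+-\int|X|^2$. Then $\Gamma(0)=0$ and $|J\Gamma|\le CL^2$. Let $\nu$ be the Taylor polynomial of $e^x$ of order $CL^2$, evaluated at $x=-J\Gamma$. Then $\nu(0)=1$, and $|\nu|\le Ce^{-J|X|^2}$ on $\mathbb T$.

Since $xe^{-x^2}\le1/2$, we get $|\nu X^J|\le C2^{-J}\le\varepsilon$. Take $P=\nu(1-X^J)$. The bounds on the exponents follow from the construction. ∎

Multiplication by $w$ lowers the degree only approximately. The next lemma makes this exact at the cost of a negligible error. It rests on the smallness of polynomials with a zero of high order, as in Lorentz's theory of incomplete polynomials.

**Lemma 5.** *There is a positive integer $C_0=C_0(d)$ with the following property. For each integer $k$ with $L^2\le k\le q/(16C_0)$, there are functions $\beta^-,\beta^+$ of $|z|$ such that, for all $j\le3M$ and $b\in\Pi_j^{q/2}$,*

$$w^{C_0k}\beta^-b\in\Pi^{q/4}_{j-k},\qquad w^{-k}\beta^+b\in\Pi^{q/2}_{j+2C_0k},\qquad\|\beta^\pm b-b\|\le\varepsilon\|b\|.$$

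*Proof.* Put $u=|z|^2$. Restrict $b$ to a great circle $(e^{\mathrm i\alpha}\sin\tau,\ \theta'\cos\tau)$, where $\theta'$ is a unit vector in the remaining coordinates. We get a trigonometric polynomial in $\tau$ of degree at most $3M$, with a zero of order at least $q/2$ at $\tau=0$. In the complex disc $|\tau|\le2$ it is bounded by $e^{6M}\|b\|_\infty\le e^{7M}\|b\|$.

The Schwarz lemma gives $|b|\le e^{7M}u^{q/4}\|b\|$. Hence, for a constant $u_0=u_0(d)\in(0,1)$,

$$|b|\le e^{-M}(u/u_0)^{q/4}\|b\|.\tag{15}$$

Take $C_0\ge8/u_0$, put $k'=C_0k$, and let

$$B(x)=\sum_{i=k}^{k'}\binom{k'}ix^i(1-x)^{k'-i}.$$

This polynomial contains only the powers $x^k,\dots,x^{k'}$. It satisfies $0\le B\le1$ on $[0,1]$, and $|B(x)|\le(2x)^{k'}$ for $x\ge1$. By Chernoff's inequality, $1-B\le e^{-k}$ on $[u_0,1]$.

Set $\beta^-=B(u_0/u)$ and $\beta^+=B(u)$. Where $u\ge u_0$, both differ from $1$ by at most $e^{-k}$. Where $u<u_0$, (15) gives $|(\beta^\pm-1)b|\le2^{k'+1}e^{-M}\|b\|$. This proves the norm estimate.

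The inclusions follow by applying the identities

$$w^{k'}u^{-i}=\bar z^{\,k'-i}z^{-k'-i},\qquad w^{-k}u^i=z^{i+k}\bar z^{\,i-k}\qquad(k\le i\le k')$$

to the monomials spanning $\Pi_j^{q/2}$. Each of these monomials is divisible by $z^{2k'}$. ∎

## 0.4 Gram determinants. Factorization of the reproducing kernel

For a nodal $\ell$, the bilinear form $\ell(v_1v_2)$ is a Hankel form of rank at most $N$. The idea of converting the rank of a Hankel form into an estimate of its symbol comes from Peller's theory of rational approximation [14]. Here we need more than the rank. For suitable $I\asymp M$, the top $k$ degrees of $\Pi_I$ carry at most about $N^2k/M$ of the trace of $Q_I$.

Put $\gamma=(d-2)/2$. Let $k_*$ be the largest power of two not exceeding $q/(1000d)$. In this section $k_0$ is a power of two with $1\le k_0\le k_*$, and

$$\bar n=n+8d(k_0-1).$$

**Lemma 6.** *For $M\le n<2M$, the space $\mathcal T_n$ is reproduced by a zonal kernel which is a sum of $O(L)$ products $\Phi\Psi_n$ of real polynomials. The factors $\Phi$ do not depend on $n$. For each product there is $k\ge k_0$ such that, with $I=\deg\Phi$,*

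$$cM\le I\le q/4,\qquad\deg\Psi_n\le\bar n-I,$$

$$\int\|Q_I\Phi_\varphi\|^2d\varphi\lessapprox\frac{N^2k}M,\qquad\|(\Psi_n)_\varphi\|^2\lessapprox k^{1-d}.\tag{16}$$

*Proof. Step 1: choice of a degree.* Let $G_I=(D_I(\theta\cdot\theta'))_{\theta,\theta'\in\Theta}$. Its quadratic form is the squared norm on $\Pi_I$ of a nodal functional. These matrices increase with $I$ and are positive definite for $I\ge N-1$. We claim that

$$G_I\le M^{CN}G_{N-1},\qquad N\le I\le M.\tag{17}$$

Extend $v\in\Pi_I$ harmonically to $\mathcal B$. The extension is a polynomial of degree at most $M$, bounded by $CM^d\|v\|$. Its Kergin interpolant at the nodes $\theta_0,\dots,\theta_{N-1}$ has degree less than $N$ and agrees with $v$ on $\Theta$. By [11], this interpolant is the sum over $j<N$ of $1/j!$ times a mean value, over the convex hull of $\theta_0,\dots,\theta_j$, of the $j$-th derivative of $v$ along $\mathbf x-\theta_0,\dots,\mathbf x-\theta_{j-1}$. Markov's inequality bounds it by $M^{CN}\|v\|$, which proves (17).

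Thus $\log\det G_I$ increases by at most $CN^2L$ on $[q/10,q/4]$. Let $k\le k_*$. There are at least $cM/k$ disjoint intervals $[i-3dk,i+3dk]$ with $q/8\le i\le q/5$. One of them satisfies

$$\log\det G_{i+3dk}-\log\det G_{i-3dk}\le CN^2Lk/M.$$

Fix this $i=i(k)$. Suppose that $\Phi$ has degree $I\le i+3dk$, that $\hat\Phi_j=0$ for $j\le i-3dk$, and that $|\hat\Phi_j|\le C$. Since $1-x\le-\log x$,

$$\int\|Q_I\Phi_\varphi\|^2d\varphi\le C\operatorname{tr}\big(G_I^{-1}(G_I-G_{i-3dk})\big)\le C\log\frac{\det G_I}{\det G_{i-3dk}}\lessapprox\frac{N^2k}M.\tag{18}$$

*Step 2: a transfer matrix.* Write $t=\cos\vartheta$ and $y=\sin\vartheta$. The standard Gegenbauer relations give $Z_j=(1+j/\gamma)C_j^\gamma$ and

$$Y_j:=K_j-tK_{j-1}=\frac{j+2\gamma}{2(j+\gamma)}Z_j .$$

The three-term recurrence for $K_j=C_j^{\gamma+1}$ takes the form

$$\begin{pmatrix}Y_{j+1}\\ yK_j\end{pmatrix}=\begin{pmatrix}1+\frac{2\gamma}{j+1}&0\\0&1\end{pmatrix}\begin{pmatrix}t&-y\\y&t\end{pmatrix}\begin{pmatrix}Y_j\\ yK_{j-1}\end{pmatrix}.\tag{19}$$

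Products of these matrices over consecutive indices in $[i,3M]$ have bounded norm, because $i\ge cM$. Hence, for $i\le j\le3M$,

$$K_j=\mathsf A_jK_{i-1}+\mathsf B_jY_i,\qquad Y_j=y^2\mathsf C_jK_{i-1}+\mathsf D_jY_i.\tag{20}$$

Here the coefficients are polynomials in $t$, each of the four products has degree at most $j$, and $|\mathsf A_j|,\ y|\mathsf B_j|,\ y|\mathsf C_j|,\ |\mathsf D_j|\le C$.

*Step 3: the kernel.* For dyadic $k\in[k_0,k_*]$ put $\chi_k=K_{\bar n-4d(k-1)}\,p_k^2$. The kernel $\chi_{k_0}$ reproduces $\mathcal T_n$, because multiplication by $(p_{k_0}^2)_\theta$ maps $\mathcal T_n$ into $\mathcal T_{n+4d(k_0-1)}$ and preserves the value at $\theta$. We have

$$\chi_{k_0}=\chi_{k_*}+\sum_{k_0\le k<k_*}(\chi_k-\chi_{2k}).$$

For the first term take $k=k_*\asymp M$, $\Phi=k^{d-1}p_k$ and $\Psi_n=k^{1-d}K_{\bar n-4d(k-1)}p_k$. Then (16) follows from (11) and $\|(K_j)_\varphi\|^2=\lambda_j$.

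For the other terms put $n_1=\bar n-4d(k-1)$ and $n_2=n_1-4dk$. Both lie in $[M/2,3M]$. By (9),

$$\chi_k-\chi_{2k}=p_k^2\Big(Z_{n_2+2}+Z_{n_2+4}+\dots+Z_{n_1}+(1-T_k^{4d})K_{n_2}\Big).$$

The polynomial $1-T_k^{4d}$ is divisible by $y^2=1-t^2$ and is at most $Cky$. By (20), the bracket equals $y^2\mathsf EK_{i-1}+\mathsf FY_i$, where both products have degree at most $n_1$ and

$$|\mathsf E|\le Ck/y,\qquad|\mathsf F|\le Ck.$$

Schur's inequality also gives $|\mathsf E|\le CkM$. So $\chi_k-\chi_{2k}$ is the sum of two products, with factors

$$\Phi=k^2y^2K_{i-1}p_k,\quad\Psi_n=k^{-2}\mathsf Ep_k\qquad\text{and}\qquad\Phi=kY_ip_k,\quad\Psi_n=k^{-1}\mathsf Fp_k.$$

The degree conditions hold. In both cases, as $d\ge3$,

$$\|(\Psi_n)_\varphi\|^2\le C\int_0^\pi\big(1+k^{-2}\min(M,1/y)^2\big)p_k^2\,y^{d-2}d\vartheta\le CLk^{1-d}.$$

By (19), $y^2K_{i-1}$ is a combination of $tY_i$ and $Y_{i+1}$. Hence $\hat\Phi_j=0$ unless $|j-i|<3dk$. For such $j$, (4) bounds $|Z_j|$, $|Y_i|$ and $y|K_{i-1}|$ by $C(M/y)^\gamma$. Since $Z_j(1)\asymp M^{2\gamma}$,

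$$|\hat\Phi_j|\le\frac C{Z_j(1)}\int_0^\pi|\Phi Z_j|\,y^{2\gamma}d\vartheta\le C\int_0^\pi(k+k^2y)\,p_k\,d\vartheta\le C.$$

Now (18) applies and completes (16). ∎

For a nodal functional $\ell$, let $\|\ell\|_{[j]}$ be its norm on $\Pi_j^{q/2}$. This norm is zero if the space is trivial, including when $j<0$.

**Lemma 7.** *Let $\mathbf b$ satisfy (13), let $\ell_n$ be any nodal functionals, and let $H\ge1$ be an integer. Then*

$$\Big(\sum_n|\ell_n(b_n)|\Big)^2\lessapprox\frac{N^2}{M^{d-1}}\Big(\frac M{k_0}\Big)^{2\gamma}\sum_n\Big[\Big(\frac HM\Big)^\gamma\|\ell_n\|^2_{[\bar n]}+\|\ell_n\|^2_{[\bar n-H]}\Big].$$

*Proof.* It suffices to estimate the contribution of one product from Lemma 6. The function

$$(\theta,\theta')\mapsto\int b_n(\varphi)\,\Phi(\theta\cdot\varphi)\,\Psi_n(\theta'\cdot\varphi)\,d\varphi$$

has frequencies at least $q$ under simultaneous rotation of $\theta$ and $\theta'$. Its frequencies in $\theta$ are at most $I$, so its frequencies in $\theta'$ are at least $q-I$. We may therefore replace $(\Psi_n)_\varphi$ by its projection $\Psi'_{n,\varphi}$ onto the frequencies $\ge q-I$. By (10), the contribution to $\ell_n(b_n)$ equals

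$$\int b_n(\varphi)\,\ell_n\big(Q_I\Phi_\varphi\cdot\Psi'_{n,\varphi}\big)\,d\varphi.$$

The argument of $\ell_n$ lies in $\Pi_{\bar n}^{q-2I}\subset\Pi_{\bar n}^{q/2}$. Let $g_n$ represent $\ell_n$ on the latter space, and let $S_I$ be the orthogonal projection onto $\Pi_I$. The contribution has modulus at most

$$\int|b_n(\varphi)|\,\|Q_I\Phi_\varphi\|\,\|S_I(\bar g_n\Psi'_{n,\varphi})\|\,d\varphi.$$

By the Cauchy inequality, the square of the sum of these quantities over $n$ is at most

$$\int\|Q_I\Phi_\varphi\|^2d\varphi\cdot\sum_n\int\|S_I(\bar g_n\Psi'_{n,\varphi})\|^2d\varphi.\tag{21}$$

The last integral is a squared Hilbert–Schmidt norm. The frequency projection commutes with convolution by $\Psi_n$, so removing it can only increase that norm.

Put $R_j=Z_j/Z_j(1)$ and write $R_jR_l=\sum_i\Gamma(j,l,i)R_i$. Let $g_n^{(l)}$ be the harmonic components of $g_n$. Expanding the Hilbert–Schmidt norm bounds the integral by

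$$\sum_j(\hat\Psi_n)_j^2\iint g_n(\theta)\overline{g_n(\theta')}\,(D_IZ_j)(\theta\cdot\theta')\,d\theta\,d\theta'=\sum_j(\hat\Psi_n)_j^2Z_j(1)\sum_l\|g_n^{(l)}\|^2\sum_{i\le I}\Gamma(j,l,i).\tag{22}$$

For $j\le l$, Dougall's linearization formula [12, (18.18.22)] says that $\Gamma(j,l,i)$ vanishes unless $i=l-j+2v$ with $0\le v\le j$. In that case

$$\Gamma(j,l,i)=\frac{i+\gamma}{l+v+\gamma}\cdot\frac{(\gamma)_{j-v}\,(\gamma)_v\,(\gamma)_{l-j+v}}{(j-v)!\;v!\;(l-j+v)!}\cdot\frac{(2\gamma)_{l+v}}{(\gamma)_{l+v}}\cdot\frac{j!\,l!}{(2\gamma)_j(2\gamma)_l}.$$

These coefficients are nonnegative and sum to $1$, so the innermost sum in (22) is at most $1$. We claim that it is at most $C(H/M)^\gamma$ when $\bar n-H<l\le\bar n$ and $j\le\bar n-I$.

This is clear if $H>I/2$. Otherwise $l-j>I-H\ge I/2$. A nonzero term with $i\le I$ then has $2v<H$, and all of $j$, $j-v$, $l$ and $l-j+v$ are comparable with $M$. The formula gives $\Gamma(j,l,i)\le C(v+1)^{\gamma-1}M^{-\gamma}$. Summation over $v<H/2$ proves the claim.

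The spaces $\Pi_j^{q/2}$ are orthogonal sums of their harmonic components. Hence $\|g_n\|=\|\ell_n\|_{[\bar n]}$ and $\sum_{l\le\bar n-H}\|g_n^{(l)}\|^2=\|\ell_n\|^2_{[\bar n-H]}$. So (22) is at most

$$C\|(\Psi_n)_\varphi\|^2\Big[(H/M)^\gamma\|\ell_n\|^2_{[\bar n]}+\|\ell_n\|^2_{[\bar n-H]}\Big].$$

Insert this in (21), and use (16) and $k\ge k_0$. ∎

## 0.5 Separation of scales. The compass inequality

We now prove (7) for tuples (13). The plan is to split the functionals into pieces to which Lemma 7 applies with

$$\Big(\frac M{k_0}\Big)^2\frac HM\lessapprox N^2.\tag{23}$$

Let $k_1$ be the largest power of two not exceeding $M/(NL^{\kappa_1+1})$. For $A=1,2,4,\dots$ put $k_A=k_1/A$. Stop at the first value $A_*$ for which $A\ge N$ or $k_A<2L^2$. By (12), all $A\le A_*$ satisfy $A\le2N$ and $L^2\le k_A\le M/L$.

Put $s_A=8dC_0k_A$. Let $\nu_A,P_A$ be given by Lemma 4 for the points $w(\theta)^{s_A}$, $\theta\in\Theta$. Let $\beta_A^-$ be given by Lemma 5 with $k=8dk_A$. Define

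$$\psi_A=\beta_A^-\cdot\big(1-\nu_A(w^{s_A})\big).$$

The positive powers of $w$ in $\nu_A(w^{s_A})$ and $P_A(w^{s_A})$ have exponents at most $CM/L$. The multipliers $\psi_A$ have two properties.

First, $1-\nu_A(w^{s_A})$ is divisible by $w^{s_A}$. Lemma 5 and (14) therefore give

$$\psi_Ab\in\Pi_n,\qquad\|\psi_Ab\|\le C\|b\|\qquad\text{for }b\in\Pi^{q/2}_{n+8dk_A}.\tag{24}$$

Second, there is an integer $H_A\lessapprox M/A^2$, equal to $0$ when $A\ge N$ and positive otherwise, such that

$$|\ell_n((1-\psi_A)b)|\le C\varepsilon\|\ell_n\|\|b\|\qquad\text{for }b\in\Pi^{q/2}_{n-H_A}.\tag{25}$$

To prove (25) for $A<N$, put $k=s_A\lceil L^{\kappa_1}N/A\rceil$, so that $L^2\le k\lessapprox M/A^2$. If $k>q/(16C_0)$, take $H_A=2M$; then (25) is vacuous. Otherwise take $H_A=2C_0k$, and let $\beta^+$ correspond to this $k$ in Lemma 5. The function

$$v=P_A(w^{s_A})\beta^+b=\big(w^kP_A(w^{s_A})\big)\cdot\big(w^{-k}\beta^+b\big)$$

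belongs to $\Pi_n$ by (14), and it vanishes on $\Theta$. Both $v$ and $(1-\psi_A)b$ lie within $C\varepsilon\|b\|$ of $\nu_A(w^{s_A})b$. Their difference lies in $\Pi_n$, so (25) follows. For $A\ge N$ use the same argument with $v=\nu_A(w^{s_A})b$.

Now write

$$1=\psi_1+\sum_{A=2,4,\dots,A_*}(\psi_A-\psi_{A/2})+(1-\psi_{A_*}).$$

For each of these $O(L)$ terms $\psi$, the functionals $\ell_n'(b)=\ell_n(\psi b)$ are nodal. If $A_*\ge N$, the last term contributes at most $C\varepsilon|\boldsymbol\ell|$ to (7), by (25). In all other cases we apply Lemma 7 to $\ell'_n$ with the following parameters.

| $\psi$ | $k_0$ | $H$ |
|---|---|---|
| $\psi_1$ | $k_1$ | $3M$ |
| $\psi_A-\psi_{A/2}$ | $k_A$ | $\max(H_A,H_{A/2})+8dk_A$ |
| $1-\psi_{A_*}$, when $A_*<N$ | $1$ | $H_{A_*}$ |

In each row, (24) and (25) give

$$\|\ell_n'\|_{[\bar n]}\le C\|\ell_n\|,\qquad\|\ell'_n\|_{[\bar n-H]}\le C\varepsilon\|\ell_n\|.$$

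In the first row the second norm is zero.

Take $A=1$ in the first row and $A=A_*$ in the last. Then every row satisfies $M/k_0\lessapprox NA$ and $H\lessapprox M/A^2$. In the second row this uses $A\le2N$, and in the last it uses $k_{A_*}<2L^2$. Hence (23) holds, and Lemma 7 yields

$$\Big(\sum_n|\ell_n'(b_n)|\Big)^2\lessapprox\frac{N^2}{M^{d-1}}\big(N^{2\gamma}+M^{2\gamma}\varepsilon^2\big)|\boldsymbol\ell|^2\le\frac{2N^d}{M^{d-1}}|\boldsymbol\ell|^2.$$

Summing over the terms $\psi$ proves Theorem 5, and with it Theorem 2. ∎

## 0.6 Recursive estimates. Lower bounds

The next lemma adapts the argument of DeVore and Temlyakov [4]. Rates of the kind in its second part, for interpolation classes of a general dictionary, are due to Livshits [8]. We include a proof in the form we need. It applies equally in $\mathcal L^2_\omega$, with $\|\cdot\|_*$ defined by the compass of that space.

**Lemma 8.** *Suppose that $\delta\ge0$, $\Lambda>0$ and*

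$$|\langle h,f\rangle|\le\delta\|h\|+\Lambda\|h\|_*\qquad\text{for all }h.\tag{26}$$

*Then $\|f_k\|\le\delta+(\Lambda^2\|f\|^4/k)^{1/6}$.*

*Suppose instead that $0<\beta\le1/6$ and that (26) holds for every $\delta\in(0,1/2)$, with $\Lambda$ at most a constant times $\delta^{1-1/(2\beta)}$ times a fixed power of $\log(1/\delta)$. Then $\|f_k\|=O(k^{-\beta}\log^{\kappa'}k)$ for some $\kappa'$.*

*Proof.* Put

$$\alpha_k=\|f_k\|,\qquad v_k=\|f_k\|_*=\|W_k\|,\qquad b_k=\Lambda+\sum_{j<k}v_j,\qquad e_k=(\alpha_k-\delta)_+.$$

We have $\alpha_k^2-\alpha_{k+1}^2=v_k^2$. Taking the inner product of $f_k=f-\sum_{j<k}W_j$ with $f_k$ gives

$$\alpha_ke_k\le v_kb_k.\tag{27}$$

Suppose $e_k>0$ and let $x=(\alpha_k-\alpha_{k+1})/e_k$. By (27), $x\ge v_k^2/(2\alpha_ke_k)\ge v_k/(2b_k)$. Hence

$$b_{k+1}e_{k+1}^2\le(1+2x)(1-x)_+^2\,b_ke_k^2\le b_ke_k^2.\tag{28}$$

Thus $b_ke_k^2\le\Lambda\|f\|^2$. Using (27) again, $x\ge e_k^2/(2b_k^2)\ge e_k^6/(2\Lambda^2\|f\|^4)$. So, as long as $e_{k+1}>0$,

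$$e_{k+1}^{-6}\ge e_k^{-6}(1+6x)\ge e_k^{-6}+3\Lambda^{-2}\|f\|^{-4}.$$

This proves the first assertion.

For the second, let $\|f\|\le1$ and allow constants to depend on the hypothesis. Call *stage $j$* the set of steps with $2^{-j-1}<\alpha_k\le2^{-j}$. In this stage use (26) with

$$\delta_j=\frac{2^{-j}}{4(j+1)^2},\qquad\Lambda_j=C(j+1)^C2^{j(1/(2\beta)-1)}.$$

Let $B_j$ be the sum of the $v_k$ over the stages before $j$. Apply (28) between the first and last indices of stage $j$, and bound the last $v_k$ by $2^{-j}$. This gives

$$B_{j+1}\le4\big(1+C(j+1)^{-2}\big)(B_j+\Lambda_j)+2^{-j}.$$

The sequence $4^{-j}\Lambda_j$ is nondecreasing because $\beta\le1/6$. Hence $B_{j+1}\le C(j+1)\Lambda_j$.

By (27), each step of stage $j$ has $v_k\ge c4^{-j}/((j+1)\Lambda_j)$. The sum of $v_k^2$ over the stage is at most $4^{-j}$. So the stage has at most $C(j+1)^C2^{j/\beta}$ steps, and the assertion follows. ∎

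*Proof of Theorem 1.* Given $g_0\in\mathcal R^N$, let $g$ be the projection of $f$ onto the span of $P_Mg_0$. Then $g\in\mathcal R^N\cap\mathcal P^{d,M}$, $\|g\|\le\|f\|$ and $\|f-g\|\le\|f-g_0\|+E_M[f]$. By Theorem 2, (26) holds with $\delta=\|f-g\|$ and $\Lambda^2=CN^d\log^\kappa M\,\|f\|^2$. Lemma 8, followed by the infimum over $g_0$, gives (1).

Assume (2), and allow multiplicative constants to depend on $f$, $r$ and $s$. Decreasing $s$ if necessary, we may suppose that $\beta=s/d\le1/6$. Choose $g_j\in\mathcal R^{2^j}$ with $\|f-g_j\|\le C2^{-js}$, and put $g_{-1}=0$. Given $\delta$, choose $M\asymp\delta^{-1/r}$ and $2^J\asymp\delta^{-1/s}$ so that $\|f-P_Mg_J\|\le\delta$.

Apply Theorem 2 to each $P_M(g_j-g_{j-1})\in\mathcal R^{2^{j+1}}$. We obtain (26) with

$$\Lambda\le C\log^{\kappa/2}M\sum_{j\le J}2^{j(d/2-s)}\le C\delta^{1-1/(2\beta)}\log^{\kappa/2}(1/\delta).$$

The second part of Lemma 8 applies. ∎

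*Proof of Theorem 4.* Let $v\in\mathcal L^2_\omega$. The function $h=v\omega$ lies in $\mathcal L^2(\mathcal B)$ and vanishes outside $\rho\mathcal B$. For every wave $W\in\mathcal L^2(\mathcal B)$,

$$|\langle h,W\rangle|=|\langle v,W\rangle_\omega|\le\|v\|_{*,\omega}\|W\|_\omega\le\|v\|_{*,\omega}\|W\|.$$

Thus $\|h\|_*\le\|v\|_{*,\omega}$. The second assertion of Theorem 2 gives

$$\langle v,g\rangle_\omega^2\le C_\rho N\log M\,\|g\|^2\|v\|^2_{*,\omega},\qquad g\in\mathcal R^N\cap\mathcal P^{d,M}.$$

Since $\|\cdot\|_\omega\le\|\cdot\|$, the preceding proof can be repeated with the exponent $1$ in place of $d$. ∎

*Proof of Theorem 3.* We first record a consequence of the polynomial shrinkage of [10]. The projections onto waves commute with the projection onto $\mathcal V_n$. Suppose that the $\mathcal V_n$-component of $f$ is $a\phi$, with $a>0$ and $\|\phi\|=1$. Then the squared norms of the $\mathcal V_n$-components of $W_0,W_1,\dots$ have sum at most $a^2$. By the Cauchy inequality,

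$$\langle f_k,\phi\rangle\ge a\Big(1-\Big(\sum_{i<k}\mathcal C[\phi,\theta_i]\Big)^{1/2}\Big).\tag{29}$$

(a) The solid harmonic $\phi_n$ belongs to $\mathcal V_n$. The only elements of $\mathcal T_n$ of frequency $n$ are the multiples of $z^n$, so $a_n[\phi_n]=\operatorname{Re}(\tau z^n)$ for a constant $\tau$. Since $\int_{\mathcal S}|z|^{2n}\asymp n^{1-d/2}$, (6) gives $\|\phi_n\|_*^2=|\tau|^2\asymp n^{-d/2}$. The lower bound for $\mathcal R^{\rm gr}_k[\phi_n]$ follows from (29).

To bound $\sigma_N$ we use collapsing directions, as Oskolkov [13] did in the disc. Expand

$$u_n(x_1\cos\alpha+x_2\sin\alpha)=\sum_{j=0}^nX_j(\mathbf x)\,e^{-\mathrm i(n-2j)\alpha}.$$

The $X_j$ have different frequencies, so they are orthogonal, and $\sum\|X_j\|^2=1$. The function $X_0$ is a real multiple of $(x_1+\mathrm ix_2)^n$. By (5), $\|X_0\|^2$ is the top Fourier coefficient of $K_n(\cos\alpha)/\lambda_n$, namely $(d/2)_n/(n!\lambda_n)\asymp n^{-d/2}$.

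If $\deg p<N$, then $\sum p(j)X_j$ is a combination of the $\alpha$-derivatives of order less than $N$ at $\alpha=0$. It is therefore a limit, as $\alpha\to0$, of sums of waves with the angles $0,\alpha,\dots,(N-1)\alpha$. Take

$$p(j)=T_{N-1}\Big(\frac{n+1-2j}{n-1}\Big)\Big/\,T_{N-1}\Big(\frac{n+1}{n-1}\Big).$$

Then $p(0)=1$ and $|p(j)|\le2e^{-2(N-1)/\sqrt n}$ for $1\le j\le n$. Taking real parts and normalizing gives the bound for $\sigma_N[\phi_n]$. The choice $M=n$, $N=\lceil d\sqrt n\log n\rceil$, $n\to\infty$, shows that the exponent $d$ in (1) and (3) is exact.

(b) Put $f=\sum_{j\ge1}2^{-js/2}j^{-s}\phi_{2^j}$. Then $E_M[f]=O(M^{-s/2})$. The construction in (a) uses the same directions for all $n$. Take $N=\lceil C_sJ2^{J/2}\rceil$ with $C_s$ large. The first $J$ terms are then approximated simultaneously with total error $O(2^{-Js/2}J^{-s})$, and the remaining terms have norm of the same order. So $\sigma_N[f]=O(N^{-s})$.

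Given $k$, take the least $j\ge1$ with $c2^{jd/2}\ge k$. By (29), $\|f_k\|\ge\frac122^{-js/2}j^{-s}$, which is the required bound.

(c) Let $\tilde\phi_n\in\mathcal V_n$ be the normalized function $x_2u_n'(x_1)$, that is, the normalized $\alpha$-derivative at $0$ of the wave considered in (a). By (5),

$$\mathcal C[\tilde\phi_n,\theta]=\frac{\big(\theta^{(2)}K_n'(\theta^{(1)})\big)^2}{\lambda_nK_n'(1)}.$$

Put $y=\sqrt{1-(\theta^{(1)})^2}$. Using $K_n'=dC_{n-1}^{d/2+1}$, (4), and $|K_n'|\le K_n'(1)\asymp n^2\lambda_n$, we get

$$\mathcal C[\tilde\phi_n,\theta]\le C\min\big((ny)^2,(ny)^{-d}\big).$$

Hence, if $n_j$ grows fast enough, the sets $\{\theta:\mathcal C[\tilde\phi_{n_j},\theta]>1/(4j)\}$ are pairwise disjoint.

Choose a positive nonincreasing square-summable sequence $c_j$ with $\sum_{j\ge2k}c_j^2\ge4\epsilon_k^2$. This is possible because every null sequence has a convex decreasing null majorant. Put $f=\sum c_j\tilde\phi_{n_j}$. Each partial sum is a limit of differences of two waves, so $\sigma_2[f]=0$.

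The directions $\theta_0,\dots,\theta_{k-1}$ meet at most $k$ of the disjoint sets. For every other index $j\ge k$, (29) gives $\langle f_k,\tilde\phi_{n_j}\rangle\ge c_j/2$. Therefore $\|f_k\|^2\ge\frac14\sum_{j\ge2k}c_j^2\ge\epsilon_k^2$. ∎

**Remark 1.** Theorems 1 and 3 determine the worst-case exponent of the gridge process under (2), with $r$ allowed to be arbitrarily small, for $0<s\le d/6$. It equals $s/d$. For larger $s$ they show only that it lies between $1/6$ and $s/d$. The restriction comes from Lemma 8, which holds for any dictionary. By [7], no estimate of that generality can have an exponent above $0.182\ldots$. We have not determined the exact powers of the logarithms.

**Remark 2.** Theorem 2 applies to other algorithms as well. By [1, Theorem 2.3], the squared error of the orthogonal greedy algorithm after $k$ steps is at most $\|f-g\|^2+4\Lambda^2/k$ whenever $g$ is a sum of waves whose norms add up to at most $\Lambda$. With the dual form of (3), this gives (1) for that algorithm with the exponent $1/2$ in place of $1/6$.
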